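\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Hc}{\mathcal{H}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Inverse-Stake Sampling for Upper-Quantile Bandits:\\ The Exact Logarithmic Constant Beyond I.I.D.\ Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An upper-tail bandit ranks its arms by the endpoint \(F_j^{-1}(1-\alpha/2)\) of a central prediction interval. Du and Xu proved logarithmic regret for this objective under i.i.d.\ rewards, using a policy tuned to the horizon and to local density bounds. We remove these hypotheses and make the leading constant optimal. Our policy, inverse-stake sampling (ISS), takes only \(\alpha\) as a parameter. It bets against every arm at every reward level and pulls each arm with probability inversely proportional to a current stake. The reward laws may be chosen by an adaptive adversary, with an unknown total deviation \(C_n\) from a reference instance. ISS pulls a suboptimal arm at most \((1+o(1))\log n/d_j+O(C_n)\) times in expectation, where \(d_j=\kl(p_j,\alpha/2)\) and \(p_j\in(0,\alpha/2)\) is the probability that the arm reaches the best endpoint. The constant \(1/d_j\) cannot be improved even for i.i.d.\ rewards. When \(C_n\gg\log n\), the number of pulls is within a factor \(2+o(1)\) of the best possible. We also give explicit finite-time bounds.
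\end{abstract}

\section{Introduction}
\label{sec:intro}

In a multi-armed bandit, a learner repeatedly chooses one of \(K\) arms and sees only the reward of that arm. For i.i.d.\ rewards ranked by their means, the cost of learning is well understood. UCB1 has logarithmic regret \cite{auer}, the best coefficient of \(\log n\) is given by a Kullback--Leibler divergence \cite{lai,bk}, and several policies attain it \cite{med,cappe}. Recent work treats very general reward classes, through divergence indices \cite{panda} or e-values \cite{evalues}.

Quantile objectives have a literature of their own. Logarithmic regret bounds go back to Sz\"or\'enyi et al.\ \cite{szorenyi} and Cassel et al.\ \cite{cassel}, and best-arm identification is studied in \cite{nikolakakis,howard}. Chang \cite{chang} gives exact logarithmic constants for continuous risk functionals of i.i.d.\ rewards with bounded densities and sub-Gaussian tails. A quantile is not continuous on that class, but the constant to expect for it is clear from this line of work.

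Our starting point is the paper of Du and Xu \cite{duxu}. Their policy ACP-UCB1 adds an exploration bonus to an adaptive conformal estimate of the upper endpoint. Their Theorem~1 bounds the expected number of pulls of an arm with gap \(\Delta_j\) by
\begin{equation}
\frac{4b^2\log n}{\Delta_j^2}+O(1),\qquad b\ge\frac{64}{h_{\min}},
\label{eq:duxu}
\end{equation}
where \(h_{\min}\) is a known local lower bound on the reward and score densities. The theorem also needs i.i.d.\ rewards, a known horizon, a unique optimal arm, and gaps that are at most four times the radius of local regularity.

Adaptive conformal methods, however, were designed for data whose law changes \cite{gibbs}, and \eqref{eq:duxu} does not survive such changes. Perturbing \(O(\log n)\) rounds can force linear regret on ACP-UCB1, and on other deterministic index policies as well (Section~\ref{subsec:comparison}). This raises the question of whether a policy can tolerate perturbations without giving up the optimal constant.

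For the mean objective, Lykouris et al.\ \cite{lykouris} introduced bandits with an unknown amount of adversarial corruption, and Gupta et al.\ \cite{gupta} obtained an additive dependence on that amount. Tsallis-INF \cite{zimmert} and log-barrier methods \cite{ito} have the optimal order, but their proven logarithmic constants exceed the Lai--Robbins constant by a factor of about two or more. They also rely on unbiased estimates of the arm values, which are unavailable for quantiles. Medians have been used against random contamination at a fixed rate \cite{altschuler,crimed}, which is a different model. We know of no published policy, for quantiles or for means, that combines the exact constant with an additive linear term in an unknown adversarial corruption.

We propose inverse-stake sampling (ISS) to achieve this combination. For each arm and each level \(x\), a gambler bets that the arm reaches \(x\) with probability less than \(\alpha/2\). Sampling probabilities are reciprocals of stakes. As a result, the gambler's wealth can be read in two ways. Per \emph{pull}, it is a likelihood ratio whose logarithm grows at the Kullback--Leibler rate, which gives the exact constant. Per \emph{round}, it is an importance-weighted sum whose drift changes by at most the size of the perturbation, which gives robustness.

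Several ingredients are borrowed. Testing by betting is standard in conformal prediction \cite{vovk}, and Howard and Ramdas \cite{howard} use mixture martingales for quantiles. The convex betting potential is in the style of Orabona and P\'al \cite{orabona}. Sampling inversely to accumulated evidence is the principle of MED \cite{med}, additive updates of reciprocal probabilities underlie log-barrier methods \cite{ito}, and normalization through an implicit parameter comes from INF \cite{audibert}. What we add is the use of the reward level as that parameter, together with a truncation of stakes under which both readings of the wealth can be used at all levels at once.

The paper makes four contributions. First, we give an anytime policy with a finite-time guarantee for arbitrary, adaptively chosen reward laws. Under the hypotheses of \cite{duxu}, this guarantee lowers the coefficient in \eqref{eq:duxu} by a factor of at least \(512/\alpha\). Second, we show that the same policy attains the exact logarithmic constant, with an additive linear term in the deviation from i.i.d.\ rewards. Third, we prove lower bounds for both terms. Fourth, we compare the guarantees with those of ACP-UCB1, in general and on the Gaussian instance of \cite{duxu}.

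\section{Problem Formulation}
\label{sec:setup}

This section describes how rewards are generated, how departures from the i.i.d.\ model are measured, and how regret is defined. Throughout, \(\alpha\in(0,1)\) is fixed and \(p:=\alpha/2\). For a law \(F\) on \(\mathbb R\), we write \(\bar F(x):=\Pp_{Y\sim F}(Y\ge x)\). This function is nonincreasing and left-continuous. The Bernoulli divergence is \(\kl(a,z):=a\log\frac az+(1-a)\log\frac{1-a}{1-z}\).

\subsection{Bandit Model}

There are \(K\ge2\) arms. Let \(\Hc_{t-1}\) be the history before round \(t\), including any randomness of the environment. The environment chooses \(\Hc_{t-1}\)-measurable laws \(F_{1,t},\dots,F_{K,t}\). The learner computes a probability vector \(w_t\) from its past observations, draws \(I_t\sim w_t\) with fresh randomness, and observes \(Y_t\sim F_{I_t,t}\). As in \cite{lykouris}, the environment may know the policy and \(w_t\), but it does not see \(I_t\) in advance. We put \(T_j(t):=\sum_{r\le t}\ind\{I_r=j\}\).

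\subsection{Deviation From a Reference Instance}

A reference instance is any tuple \(\nu=(F_1,\dots,F_K)\) of laws on \(\mathbb R\). Densities and moments need not exist. The deviation of the environment from \(\nu\) is
\[
c_t:=\max_j\sup_x|\bar F_{j,t}(x)-\bar F_j(x)|,
\qquad
C_n:=\E\sum_{t=1}^nc_t .
\]
The learner knows neither \(\nu\) nor \(C_n\). The model of \cite{duxu} has \(C_n=0\). An adversary who overwrites the reward vector with arbitrary values in \(C\) rounds produces \(C_n\le C\).

\subsection{Upper-Tail Pseudo-Regret}

As in \cite{duxu}, the value of arm \(j\) is \(u_j^\star:=\inf\{x:F_j(x)\ge1-p\}\). Let \(A\) be any arm of maximal value \(u^\star\), and let \(\Delta_j:=u^\star-u_j^\star\). The regret is
\[
R_n:=\sum_j\Delta_j\,\E[T_j(n)].
\]
The definition of \(u_j^\star\) gives
\begin{equation}
\bar F_j(x)>p\quad\text{for }x<u_j^\star,
\qquad
\bar F_j(x)\le p\quad\text{for }x>u_j^\star .
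\label{eq:quantile}
\end{equation}

\section{Methodology}
\label{sec:policy}

By \eqref{eq:quantile}, evidence that an arm reaches \(x\) with probability below \(p\) is evidence that its value is at most \(x\). Section~\ref{subsec:wealth} records this evidence as a wealth, Section~\ref{subsec:update} gives the update, and Section~\ref{subsec:rule} converts stakes into sampling probabilities.

\subsection{Exceedance Wealth and Stakes}
\label{subsec:wealth}

For an integer \(s\ge0\), a real \(k\in[0,s]\) and \(a\in(0,p)\), define
\[
\Lambda_s(k;a):=\Bigl(\frac ap\Bigr)^k\Bigl(\frac{1-a}{1-p}\Bigr)^{s-k},
\]
\[
M_s(k):=\frac1p\int_0^p\Lambda_s(k;a)\,da,
\qquad
\sigma_s(k):=\frac1p\int_0^p\Lambda_s(k;a)\,\frac{p-a}{p(1-p)}\,da .
\]
Both \(M_s\) and \(\sigma_s\) are positive, continuous, convex and strictly decreasing in \(k\). For \(X\in\{0,1\}\), the ratio \(\Lambda_{s+1}(k+X;a)/\Lambda_s(k;a)\) equals \(1+\frac{p-a}{p(1-p)}(p-X)\). Hence
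\begin{equation}
M_{s+1}(k+X)=M_s(k)+\sigma_s(k)\,(p-X).
\label{eq:bet}
\end{equation}
Thus \(M_s(k)\) is the wealth after \(s\) bets and \(k\) exceedances, and \(\sigma_s(k)\) is the next stake.

For each arm \(j\) and level \(x\in\mathbb R\), ISS keeps an effective exceedance count \(k_{j,t}(x)\in[0,T_j(t)]\), with \(k_{j,0}\equiv0\). The wealth after round \(t\) and the stake for round \(t\) are
\[
G_{j,t}(x):=M_{T_j(t)}\bigl(k_{j,t}(x)\bigr),
\qquad
W_{j,t}(x):=\sigma_{T_j(t-1)}\bigl(k_{j,t-1}(x)\bigr).
\]
In particular, \(G_{j,0}\equiv1\).

\subsection{Truncated Wealth Update}
\label{subsec:update}

Only the pulled arm is updated. If \(I_t=j\), its stakes are truncated at \(1/w_{j,t}\), and for every \(x\) we set
\begin{equation}
G_{j,t}(x)=G_{j,t-1}(x)+\min\Bigl\{W_{j,t}(x),\frac1{w_{j,t}}\Bigr\}\bigl(p-\ind\{Y_t\ge x\}\bigr).
\label{eq:update}
\end{equation}
Write \(s=T_j(t-1)\) and \(k=k_{j,t-1}(x)\). By \eqref{eq:bet}, the right-hand side lies between \(M_{s+1}(k+1)\) and \(M_{s+1}(k)\). So \eqref{eq:update} determines a unique \(k_{j,t}(x)\in[k,k+1]\). Without truncation, this would be the ordinary number of exceedances.

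\subsection{Arm Selection Rule}
\label{subsec:rule}

By Lemma~\ref{lem:monotone} in the appendix, each \(W_{j,t}(\cdot)\) is a nondecreasing step function with jumps only at observed rewards. As \(x\) increases, the vector \((1/W_{j,t}(x))_{j\le K}\) therefore takes finitely many values \(v^0\ge v^1\ge\dots\ge v^m\), ordered coordinatewise. Consider the polygonal path through
\[
v^0+(1,\dots,1),\quad v^0,\quad v^1,\quad\dots,\quad v^m,\quad 0 .
\]
ISS lets \(w_t\) be the unique point of this path whose coordinates sum to one, and draws \(I_t\sim w_t\). All coordinates of \(w_t\) are positive. There is no initialization phase. The policy uses rewards only through their ranks, and an update solves at most \(T_j(t)+1\) monotone scalar equations.

Define the \(\Hc_{t-1}\)-measurable indicator
\[
\chi_t(x):=\ind\Bigl\{\sum_j1/W_{j,t}(x)<1\Bigr\},
\]
which is nondecreasing in \(x\). Informally, \(\chi_t(x)=1\) means that no arm currently looks as good as \(x\). Any two points of the path are comparable coordinatewise, so for all \(j\) and \(x\),
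\begin{equation}
\chi_t(x)=0\ \Longrightarrow\ w_{j,t}W_{j,t}(x)\le1,
\qquad
\chi_t(x)=1\ \Longrightarrow\ w_{j,t}W_{j,t}(x)\ge1 .
\label{eq:dichotomy}
\end{equation}

\section{Theoretical Analysis}
\label{sec:theory}

The analysis rests on \eqref{eq:dichotomy}. Take a level \(x\) between \(u_j^\star\) and \(u^\star\). When \(\chi_t(x)=1\), the gambler who bets against arm \(A\) loses at a fixed rate per round, so such rounds are rare. When \(\chi_t(x)=0\), the bets against arm \(j\) are not truncated and use each observation fully.

\subsection{Gaps and Local Regularity}

For a suboptimal arm \(j\), define
\[
p_j:=\bar F_j(u^\star),\qquad
d_j:=\kl(p_j,p),\qquad
r_j:=\sup_x\min\Bigl\{\max_i\bar F_i(x)-p,\ p-\bar F_j(x)\Bigr\}.
\]
The radius \(r_j\) is a gap on the probability scale, of the kind used in \cite{nikolakakis,howard}. We call the arm \emph{separated} if \(p_j<p\), and we call \(\nu\) separated if all its suboptimal arms are. Separation fails only when \(F_j\) equals \(1-p\) on all of \([u_j^\star,u^\star)\). A separated arm satisfies
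\begin{equation}
0<r_j\le p-p_j .
\label{eq:radius}
\end{equation}
Indeed, by \eqref{eq:quantile} and left-continuity, the minimum defining \(r_j\) is positive just below \(u^\star\), and it can be positive only for \(x\le u^\star\).

Our main theorem needs nothing beyond separation. The next condition serves only to express its bounds through \(\Delta_j\).

\begin{assumption}
\label{assum:growth}
There is \(h>0\) such that, for every suboptimal \(j\), the midpoint \(x_j:=u^\star-\Delta_j/2\) satisfies \(\bar F_A(x_j)\ge p+h\Delta_j/4\) and \(\bar F_j(x_j)\le p-h\Delta_j/4\). In particular, \(r_j\ge h\Delta_j/4\).
\end{assumption}

\begin{remark}
\label{rem:source}
In Theorem~1 of \cite{duxu}, every arm \(i\) has density at least \(h_{\min}\) on \([u_i^\star-r_y,u_i^\star+r_y]\), and \(r_y\ge\Delta_j/4\) for all \(j\). Integrating the densities of \(A\) and \(j\) over \([u^\star-\Delta_j/4,u^\star]\) and \([u_j^\star,u_j^\star+\Delta_j/4]\), respectively, gives Assumption~\ref{assum:growth} with \(h=h_{\min}\).
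\end{remark}

\subsection{Main Regret Guarantee}

Put \(\ell_n:=1+2\log(1+n)\) and, for \(0<q<p\), let \(\kappa(q):=1+\kl(p,q)/\kl(q,p)\). We have \(\kappa(q)\le1+p/q\) by \eqref{eq:klfacts} below.

\begin{theorem}
\label{thm:main}
Let \(\nu\) be any reference instance and let \(j\) be a separated suboptimal arm. In every environment and for every \(n\ge1\), ISS satisfies the following bounds.

\smallskip\noindent
(a) With explicit constants,
\[
\E[T_j(n)]\le\frac{\alpha\ell_n}{r_j^2}+\frac{2+4C_n}{r_j}
\qquad\text{and}\qquad
\sqrt{\E[T_j(n)]}\le\frac{\sqrt{\alpha\ell_n}}{r_j}+\sqrt{\frac{1+2C_n}{r_j}} .
\]
(b) For every \(q\in(p_j,(p_j+p)/2]\) there is \(B<\infty\), depending only on \(\nu\), \(\alpha\) and \(q\), such that
\[
\E[T_j(n)]\le\frac{\log n}{\kl(q,p)}+6\kappa(q)\frac{C_n}{r_j}+B .
\]
Consequently, if \(p_j>0\), then
\begin{equation}
\E[T_j(n)]\le(1+o(1))\frac{\log n}{d_j}+7\kappa(p_j)\frac{C_n}{r_j},
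\label{eq:headline}
\end{equation}
where the \(o(1)\) term does not depend on the environment. For every separated \(\nu\), including those with some \(p_j=0\), the condition \(C_n=o(\log n)\) implies
\begin{equation}
\limsup_{n\to\infty}\frac{R_n}{\log n}\le\sum_{j:\Delta_j>0}\frac{\Delta_j}{d_j}.
\label{eq:exact}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Adding the bounds in (a) would charge the deviation once per arm. A joint count does better.

\begin{corollary}
\label{cor:regret}
Suppose Assumption~\ref{assum:growth} holds, and let \(\Delta_{\min}\) and \(\Delta_{\max}\) be the smallest and largest positive gaps. In every environment and for every \(n\ge1\), ISS satisfies
\[
R_n\le\frac{16\alpha\ell_n}{h^2}\sum_{j:\Delta_j>0}\frac1{\Delta_j}
+\frac{16(1+C_n)}{h}\Bigl(1+\log\frac{\Delta_{\max}}{\Delta_{\min}}\Bigr).
\]
\end{corollary}

Part (a) comes from an inequality that involves no reference instance. It charges only unfavorable deviations, of two arms, at one level.

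\begin{proposition}
\label{prop:level}
Fix any environment, arms \(i\ne j\), a level \(x\), and numbers \(\varepsilon>0\) and \(q\in[0,p)\). Let \(N:=\E[T_j(n)]\) under ISS, and let
\[
D:=\frac{1+\E\sum_{t\le n}(p+\varepsilon-\bar F_{i,t}(x))_+}{\varepsilon}
+\frac{\E\sum_{t\le n}(\bar F_{j,t}(x)-q)_+}{p-q}.
\]
Then either \(N\le D\), or
\begin{equation}
N\,\kl\Bigl(q+(p-q)\frac DN,\ p\Bigr)\le1+\log(1+pn)+\log(1+N).
\label{eq:implicit}
\end{equation}
\end{proposition}

\begin{remark}
Suppose \(\bar F_{i,t}(x)\ge p+\varepsilon\) and \(\bar F_{j,t}(x)\le q\) after some fixed round. Then \(D\) is bounded, and \eqref{eq:implicit} gives \(\limsup_n\E[T_j(n)]/\log n\le1/\kl(q,p)\), however the laws vary otherwise. Taking \(i=A\), \(x\uparrow u^\star\) and \(q\downarrow p_j\) shows that \eqref{eq:exact} also holds whenever \(c_t\) is bounded by a deterministic sequence tending to zero.
\end{remark}

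\subsection{Lower Bounds}

Call a policy \emph{consistent} if it does not use the horizon and if, on every separated i.i.d.\ instance with densities, each suboptimal arm has \(o(n^a)\) expected pulls for every \(a>0\). ISS is consistent by Theorem~\ref{thm:main}. For a given policy and reference instance, let \(N_j(n,C)\) be the supremum of \(\E[T_j(n)]\) over all environments with \(C_n\le C\). The next result adapts the arguments of \cite{lai,bk,gms} and \cite{lykouris} to quantiles.

\begin{theorem}
\label{thm:lower}
Suppose that the laws in \(\nu\) have densities and that \(\bar F_i(x)<p\) for all \(i\) and all \(x>u^\star\). For every consistent policy, every separated suboptimal arm \(j\) and every sequence \(\bar C_n\to\infty\),
\[
\liminf_{n\to\infty}\frac{N_j(n,0)}{\log n}\ge\frac1{d_j},
\qquad
\liminf_{n\to\infty}\frac{N_j(n,\bar C_n)}{\min\{n,\bar C_n/r_j\}}\ge1 .
\]
\end{theorem}

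The proof is in Appendix~\ref{app:lower}. Together, the two theorems cover every range of deviations. If \(\bar C_n=o(\log n)\), ISS is optimal up to a factor \(1+o(1)\). If \(\bar C_n/\log n\to\infty\), the second bound in Theorem~\ref{thm:main}(a) shows that it is optimal up to a factor \(2+o(1)\). In between, take \(q=(p_j+p)/2\) in part (b). Then \(\kappa(q)\le3\) and \(\kl(q,p)\ge d_j/8\) by \eqref{eq:klfacts}, so
\[
\E[T_j(n)]\le\frac{8\log n}{d_j}+\frac{18\,C_n}{r_j}+B .
\]
This matches Theorem~\ref{thm:lower} up to an absolute factor.

\subsection{Comparison With ACP-UCB1}
\label{subsec:comparison}

\subsubsection{Logarithmic Constants}

Under the hypotheses of \cite[Theorem~1]{duxu}, Remark~\ref{rem:source} and Theorem~\ref{thm:main}(a) give, for all \(n\ge1\),
\[
\E[T_j(n)]\le\frac{16\alpha\,(1+2\log(1+n))}{h_{\min}^2\Delta_j^2}+\frac8{h_{\min}\Delta_j}.
\]
The coefficient of \(\log n\) is \(32\alpha/(h_{\min}\Delta_j)^2\), whereas the coefficient in \eqref{eq:duxu} is at least \(16384/(h_{\min}\Delta_j)^2\). ISS obtains this improvement without knowing \(h_{\min}\), the regularity radii or \(n\).

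\subsubsection{Sensitivity to Deviations}

Randomization is essential, as Lykouris et al.\ \cite{lykouris} observed for means. Let \(\nu=(N(\Delta,1),N(0,1))\) and \(\nu'=(N(-\Delta,1),N(0,1))\), with \(\Delta>0\) small. Consider any deterministic policy with \(\E_{\nu'}[T_1(n)]=O(\log n)\), such as ACP-UCB1 tuned as in \eqref{eq:duxu}. The environment can predict \(I_t\). Let it use \(\nu'\) when arm~1 is about to be pulled, and \(\nu\) otherwise. The observations then have the same law as under \(\nu'\). Relative to \(\nu\), this gives
\[
C_n\le\E_{\nu'}[T_1(n)]=O(\log n),\qquad R_n=\Delta n-O(\log n).
\]
In contrast, ISS has regret \(O(\log n)\) relative to \(\nu\) in every environment with \(C_n=O(\log n)\).

\section{Numerical Illustration}

We evaluate the proven coefficients on the Gaussian instance of \cite{duxu}; no simulations are involved. The arms are \(N(0.10,0.05^2)\), \(N(0,0.15^2)\) and \(N(0.04,0.08^2)\), and \(\alpha=0.1\). Arm~2 is optimal. Its density at \(u^\star\approx0.247\) forces \(h_{\min}\le0.688\). The last three columns of the table are coefficients of \(\log n\) in the bounds on \(\E[T_j(n)]\), rounded.

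\begin{center}
\begin{tabular}{ccccccc}
\toprule
Arm & \(\Delta_j\) & \(p_j\) & \(r_j\) & Bound \eqref{eq:duxu} & Theorem~\ref{thm:main}(a) & Optimal \(1/d_j\)\\
\midrule
1 & 0.064 & 0.0017 & 0.034 & \(\ge8.3\times10^6\) & 175 & 22.8\\
3 & 0.075 & 0.0049 & 0.032 & \(\ge6.1\times10^6\) & 191 & 28.7\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

We have shown that logarithmic upper-quantile regret requires neither density bounds, nor a known horizon, nor i.i.d.\ rewards. A single policy attains the exact logarithmic constant and pays an additive linear price for adversarial deviations. Both properties follow from tying sampling probabilities to the stakes of a betting strategy.

Some gaps remain. For large deviations, our upper and lower bounds differ by a factor of two. We do not know whether the logarithm of the gap ratio in Corollary~\ref{cor:regret} is needed. Finally, Theorem~\ref{thm:lower} concerns policies that are consistent on the nonparametric class, and a policy told a narrower reward model may have a smaller constant.

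\appendix

\section{Technical Appendix}

For fixed \(n\), the wealths and stakes up to round \(n\) are bounded above and away from zero, so all expectations below are finite.

\subsection{Auxiliary Lemmas}

For \(0<a<p\), put \(\eta(a):=\log\frac{p(1-a)}{a(1-p)}>0\). Direct calculation gives
\begin{equation}
\log\Lambda_s(k;a)=s\,\kl(a,p)+\eta(a)(as-k),
\qquad
\eta(a)(p-a)=\kappa(a)\,\kl(a,p).
\label{eq:linear}
\end{equation}
We also use the bounds
\begin{equation}
\frac{(p-a)^2}{2p(1-p)}\le\kl(a,p)\le\frac{(p-a)^2}{p(1-p)},
\qquad
\kl(p,a)\le\frac{(p-a)^2}{2a(1-a)}.
\label{eq:klfacts}
\end{equation}
The second inequality is the chi-square bound. The other two follow from \(p<1/2\) and the formulas \(\kl(a,p)=\int_a^p\frac{z-a}{z(1-z)}dz\) and \(\kl(p,a)=\int_a^p\frac{p-z}{z(1-z)}dz\). The bounds on \(\kl(a,p)\) also hold at \(a=0\).

\begin{lemma}
\label{lem:monotone}
Each \(k_{j,t}(\cdot)\) is a nonincreasing step function with jumps only at rewards observed from arm \(j\). Hence \(W_{j,t+1}(\cdot)\) is a nondecreasing step function, and ISS is well defined.
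\end{lemma}

\begin{proof}
The claim holds at \(t=0\). Suppose it holds at \(t-1\), so that \(w_t\) is defined and positive. Let \(I_t=j\), and write \(s=T_j(t-1)\), \(k=k_{j,t-1}(x)\), \(w=w_{j,t}\) and \(X=\ind\{Y_t\ge x\}\). By \eqref{eq:bet} and \eqref{eq:update},
\[
G_{j,t}(x)=
\begin{cases}
\min\{M_{s+1}(k),\ M_s(k)+p/w\}, & X=0,\\
\max\{M_{s+1}(k+1),\ M_s(k)-(1-p)/w\}, & X=1.
\end{cases}
\]
Both expressions are nonincreasing in \(k\). The first is at least \(M_s(k)\), and the second is at most \(M_s(k)\). Since \(k\) and \(X\) are nonincreasing step functions of \(x\), the wealth \(G_{j,t}(x)\) is a nondecreasing step function whose only possible new jump is at \(Y_t\). Applying the decreasing map \(M_{s+1}^{-1}\) completes the induction.
\end{proof}

The next lemma is the per-round reading of the wealth.

\begin{lemma}
\label{lem:wealth}
For every arm \(i\), level \(x\) and \(\varepsilon>0\),
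\[
\E[G_{i,n}(x)]\le1+pn,
\qquad
\varepsilon\,\E\sum_{t\le n}\chi_t(x)\le1+\E\sum_{t\le n}\bigl(p+\varepsilon-\bar F_{i,t}(x)\bigr)_+ .
\]
\end{lemma}

\begin{proof}
Let \(\gamma_t:=\min\{w_{i,t}W_{i,t}(x),1\}\). By \eqref{eq:dichotomy}, \(\chi_t(x)\le\gamma_t\le1\). Arm \(i\) is pulled with conditional probability \(w_{i,t}\), so \eqref{eq:update} gives
\[
\E[G_{i,t}(x)-G_{i,t-1}(x)\mid\Hc_{t-1}]=\gamma_t\bigl(p-\bar F_{i,t}(x)\bigr).
\]
The right-hand side is at most \(p\). It is also at most \(-\varepsilon\chi_t(x)+(p+\varepsilon-\bar F_{i,t}(x))_+\). Sum each bound over \(t\), and use \(G_{i,0}(x)=1\) and \(G_{i,n}(x)>0\).
\end{proof}

We now turn to the per-pull reading. For an arm \(j\) and a level \(x\), define
\[
\theta_t:=\min\Bigl\{1,\frac1{w_{j,t}W_{j,t}(x)}\Bigr\},
\qquad
\xi_t:=\sum_{r\le t}\ind\{I_r=j\}\,\theta_r\bigl(\ind\{Y_r\ge x\}-\bar F_{j,r}(x)\bigr).
\]
Since \(\theta_t\) is \(\Hc_{t-1}\)-measurable, \((\xi_t)\) is a martingale with \(\xi_0=0\).

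\begin{lemma}
\label{lem:count}
For every \(q\in[0,p)\) and \(t\ge0\),
\begin{equation}
k_{j,t}(x)\le qT_j(t)+\sum_{r\le t}\ind\{I_r=j\}\Bigl[(p-q)\chi_r(x)+\bigl(\bar F_{j,r}(x)-q\bigr)_+\Bigr]+\xi_t .
\label{eq:count}
\end{equation}
Moreover, for every \(\zeta>0\),
\begin{equation}
\E\max_{0\le t\le n}\bigl(\xi_t-\zeta T_j(t)\bigr)\le\frac1{8\zeta}.
\label{eq:maximal}
\end{equation}
\end{lemma}

\begin{proof}
Consider a round \(t\) with \(I_t=j\). Use \(s,k,X\) as in Lemma~\ref{lem:monotone}, and write \(\theta=\theta_t\). By convexity and \eqref{eq:bet},
\[
M_{s+1}(k+p)\le(1-p)M_{s+1}(k)+pM_{s+1}(k+1)=M_s(k).
\]
A second use of convexity gives
\begin{align*}
M_{s+1}\bigl(k+\theta X+(1-\theta)p\bigr)
&\le\theta M_{s+1}(k+X)+(1-\theta)M_s(k)\\
&=M_s(k)+\theta\sigma_s(k)(p-X)=M_{s+1}\bigl(k_{j,t}(x)\bigr).
\end{align*}
Since \(M_{s+1}\) is strictly decreasing,
\begin{align*}
k_{j,t}(x)-k&\le\theta X+(1-\theta)p\\
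&=q+(1-\theta)(p-q)+\theta\bigl(\bar F_{j,t}(x)-q\bigr)+\theta\bigl(X-\bar F_{j,t}(x)\bigr).
\end{align*}
By \eqref{eq:dichotomy}, \(1-\theta\le\chi_t(x)\). Summing over the pulls of \(j\) proves \eqref{eq:count}.

Given \(\Hc_{t-1}\) and \(I_t\), the increment of \(\xi_t\) is centered and lies in an interval of length at most \(\ind\{I_t=j\}\). By Hoeffding's lemma, \(\exp\{8\zeta(\xi_t-\zeta T_j(t))\}\) is a supermartingale starting at one. By Ville's maximal inequality, the maximum in \eqref{eq:maximal} exceeds \(y>0\) with probability at most \(e^{-8\zeta y}\). Integrating over \(y\) proves \eqref{eq:maximal}.
\end{proof}

\begin{lemma}
\label{lem:master}
Let \(N=\E[T_j(n)]\). For every level \(x\) and every \(a\in(0,p)\),
\[
N\,\kl(a,p)+\eta(a)\bigl(aN-\E[k_{j,n}(x)]\bigr)\le1+\log(1+pn)+\log(1+N).
\]
\end{lemma}

\begin{proof}
We first show that \(M_s(k)\ge\Lambda_s(k;a)/(e(s+1))\), using the shrinking argument of Blum and Kalai \cite{blum}. This is clear for \(s=0\). For \(s\ge1\), the points \(a'=(sa+z)/(s+1)\) with \(z\in(0,p)\) form a subinterval of \((0,p)\) of length \(p/(s+1)\). They satisfy \(a'\ge\frac s{s+1}a\) and \(1-a'\ge\frac s{s+1}(1-a)\). As \(0\le k\le s\), it follows that
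\[
\Lambda_s(k;a')\ge\Bigl(\frac s{s+1}\Bigr)^s\Lambda_s(k;a)\ge\frac{\Lambda_s(k;a)}e,
\]
which proves the claim. By \eqref{eq:linear}, therefore,
\[
T_j(n)\,\kl(a,p)+\eta(a)\bigl(aT_j(n)-k_{j,n}(x)\bigr)\le1+\log G_{j,n}(x)+\log(1+T_j(n)).
\]
Take expectations, apply Jensen's inequality to both logarithms, and use the first bound of Lemma~\ref{lem:wealth}.
\end{proof}

\begin{lemma}
\label{lem:pulls}
Let \(N=\E[T_j(n)]\), \(q\in[0,p)\) and \(\delta=p-q\). Suppose \(D>0\) satisfies
\[
D\ge\E\sum_{t\le n}\ind\{I_t=j\}\Bigl[\chi_t(x)+\frac{(\bar F_{j,t}(x)-q)_+}{\delta}\Bigr].
\]
If \(N>D\), then \eqref{eq:implicit} holds. In all cases,
\begin{equation}
N\le\frac{\alpha\ell_n}{\delta^2}+2D,
\qquad
\sqrt N\le\frac{\sqrt{\alpha\ell_n}}\delta+\sqrt D .
\label{eq:explicit}
\end{equation}
\end{lemma}

\begin{proof}
The bounds \eqref{eq:explicit} are trivial if \(N\le D\), so let \(N>D\). Then \(a:=q+\delta D/N\) lies in \((0,p)\). Taking expectations in \eqref{eq:count} gives \(\E[k_{j,n}(x)]\le qN+\delta D=aN\), and Lemma~\ref{lem:master} yields \eqref{eq:implicit}.

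The right-hand side of \eqref{eq:implicit} is at most \(\ell_n\). By \eqref{eq:klfacts}, \(\kl(a,p)\ge\delta^2(1-D/N)^2/\alpha\). Hence
\[
(N-D)^2\le\frac{\alpha\ell_n}{\delta^2}N .
\]
The first bound in \eqref{eq:explicit} follows from \((N-D)^2\ge N(N-2D)\). The second follows from \((N-D)/\sqrt N\ge\sqrt N-\sqrt D\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:level}]
By Lemma~\ref{lem:wealth} applied to arm \(i\), the number \(D\) in the proposition satisfies the hypothesis of Lemma~\ref{lem:pulls}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Write \(N=\E[T_j(n)]\). For every \(\rho\in(0,r_j)\), there are a level \(y_0\) and an arm \(i\) such that
\begin{equation}
\bar F_i(y_0)\ge p+\rho,\qquad\bar F_j(y_0)\le p-\rho .
\label{eq:witness}
\end{equation}
Both \((p+\rho-\bar F_{i,t}(y_0))_+\) and \((\bar F_{j,t}(y_0)-p+\rho)_+\) are then at most \(c_t\). With \(V:=\sum_{t\le n}\chi_t(y_0)\), Lemma~\ref{lem:wealth} gives
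\begin{equation}
\E[V]\le\frac{1+C_n}\rho .
\label{eq:V}
\end{equation}

\emph{Part (a).} Apply Lemma~\ref{lem:pulls} at \(y_0\) with \(q=p-\rho\) and \(D=(1+2C_n)/\rho\). Then let \(\rho\uparrow r_j\).

\medskip
\emph{Part (b).} We use two levels. A level \(y_1\) close to \(u^\star\) gives the logarithmic term, and \(y_0\) controls the number of truncated bets at \(y_1\). Below, \(B_1,B_2,B_3\) depend only on \(\nu\), \(\alpha\) and \(q\).

Fix \(\beta=1/20\) and \(\rho=(1-\beta)r_j\), with \(y_0\) as in \eqref{eq:witness}. Choose \(q_1\in(p_j,q)\) with \(p-q_1\le\frac87(p-q)\). By left-continuity, there is \(y_1<u^\star\) with \(\bar F_j(y_1)\le q_1\). By \eqref{eq:quantile}, \(\varepsilon_1:=\bar F_A(y_1)-p\) is positive, and Lemma~\ref{lem:wealth} gives
\begin{equation}
\E\sum_{t\le n}\chi_t(y_1)\le\frac{1+C_n}{\varepsilon_1}.
\label{eq:V1}
\end{equation}

\emph{Step 1: the stake at \(y_0\) becomes large.} Let \(a=p-\beta\rho\in(0,p)\) and \(L=r_j/(\beta\varepsilon_1)\). For each \(z\in(a,p)\),
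\[
\Lambda_s(as;z)=\exp\{s[\kl(a,p)-\kl(a,z)]\}\longrightarrow\infty\qquad(s\to\infty).
\]
By Fatou's lemma, \(\sigma_s(as)\to\infty\). Choose \(s_0\) such that \(\sigma_s(as)\ge L\) for all \(s\ge s_0\).

Let \((\xi_t)\) be the martingale of arm \(j\) at level \(y_0\), and put
\[
\Xi:=\max_{0\le t\le n}\bigl(\xi_t-\beta\rho T_j(t)\bigr),
\qquad
S:=\frac{\rho V+\sum_{t\le n}c_t+\Xi}{(1-2\beta)\rho}\ \ge0 .
\]
Inequality \eqref{eq:count}, with \(p-\rho\) in place of \(q\), shows that for all \(t\le n\),
\[
k_{j,t}(y_0)\le(p-\rho+\beta\rho)\,T_j(t)+(1-2\beta)\rho S .
\]
The right-hand side is at most \(aT_j(t)\) when \(T_j(t)\ge S\). Since \(\sigma_s\) is decreasing, on every sample path and for every \(t\le n\),
\begin{equation}
T_j(t-1)\ge\max\{S,s_0\}\ \Longrightarrow\ W_{j,t}(y_0)\ge L .
\label{eq:large}
\end{equation}
By \eqref{eq:V} and \eqref{eq:maximal},
\[
\E[S]\le\frac{1+2C_n+1/(8\beta\rho)}{(1-2\beta)\rho}.
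\]

\emph{Step 2: few bets at \(y_1\) are truncated.} Let \(D_1:=\E\sum_{t\le n}\ind\{I_t=j\}\chi_t(y_1)\). Each pull counted in \(D_1\) falls into at least one of three cases.
\begin{enumerate}
\item[(i)] \(\chi_t(y_0)=1\). There are at most \(V\) such pulls.
\item[(ii)] \(W_{j,t}(y_0)<L\). By \eqref{eq:large}, there are at most \(S+s_0+1\) such pulls.
\item[(iii)] \(\chi_t(y_0)=0\) and \(W_{j,t}(y_0)\ge L\). This event belongs to \(\Hc_{t-1}\), and on it \(w_{j,t}\le1/L\) by \eqref{eq:dichotomy}. By \eqref{eq:V1}, these pulls contribute at most \((1+C_n)/(L\varepsilon_1)=\beta(1+C_n)/r_j\) to \(D_1\).
\end{enumerate}
Adding the three contributions gives
\begin{equation}
D_1\le\Bigl[\frac1{1-\beta}+\frac2{(1-\beta)(1-2\beta)}+\beta\Bigr]\frac{C_n}{r_j}+B_1
\le\frac72\cdot\frac{C_n}{r_j}+B_1 .
\label{eq:D1}
\end{equation}
The possibly small number \(\varepsilon_1\) enters this bound only through \(B_1\).

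\emph{Step 3: the logarithmic term.} By \eqref{eq:count} at level \(y_1\),
\[
\E[k_{j,n}(y_1)]\le q_1N+(p-q_1)D_1+C_n .
\]
Lemma~\ref{lem:master}, with \(q\) in place of \(a\), now gives
\[
N\,\kl(q,p)\le1+\log(1+pn)+\bigl[\log(1+N)-\eta(q)(q-q_1)N\bigr]+\eta(q)\bigl[(p-q_1)D_1+C_n\bigr].
\]
The first bracket is bounded above over \(N\ge0\), because \(q>q_1\). Also \(\log(1+pn)\le1+\log n\). For the second bracket, \eqref{eq:radius} and \(q\le(p_j+p)/2\) give \(r_j\le2(p-q)\). Together with \eqref{eq:D1} and the choice of \(q_1\), this yields
\[
(p-q_1)D_1+C_n\le(4+2)(p-q)\frac{C_n}{r_j}+B_2 .
\]
Therefore
\[
N\,\kl(q,p)\le\log n+6\eta(q)(p-q)\frac{C_n}{r_j}+B_3 .
\]
Dividing by \(\kl(q,p)\) and using \eqref{eq:linear} proves (b).

\medskip
\emph{Consequences.} Fix \(\zeta>0\), and choose \(q\) so close to \(p_j\) that \(1/\kl(q,p)\le(1+\zeta)/d_j\). If \(p_j>0\), continuity lets us also require \(6\kappa(q)\le7\kappa(p_j)\). We have \(B\le\zeta\log n/d_j\) for all \(n\) beyond a threshold that does not depend on the environment. This proves \eqref{eq:headline}. If \(C_n=o(\log n)\), then (b) gives \(\limsup_nN/\log n\le(1+\zeta)/d_j\), whether or not \(p_j=0\). Letting \(\zeta\downarrow0\) and summing over the arms with weights \(\Delta_j\) proves \eqref{eq:exact}.
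\end{proof}

\subsection{Proof of Corollary~\ref{cor:regret}}

\begin{proof}
For each suboptimal \(j\), apply Lemma~\ref{lem:pulls} at \(x_j\) with \(\delta=h\Delta_j/4\), letting \(D\) decrease to \(\E\sum_{t\le n}\ind\{I_t=j\}[\chi_t(x_j)+c_t/\delta]\). Multiply the first bound in \eqref{eq:explicit} by \(\Delta_j\) and sum over \(j\). This gives
\[
R_n\le\frac{16\alpha\ell_n}{h^2}\sum_{j:\Delta_j>0}\frac1{\Delta_j}+\frac{8C_n}h
+2\,\E\sum_{t\le n}\Delta_{I_t}\,\chi_t\Bigl(u^\star-\frac{\Delta_{I_t}}2\Bigr).
\]
Let \(0=g_0<g_1<\dots<g_m\) be the distinct gaps. Since \(\chi_t\) is nondecreasing,
\[
\Delta_{I_t}\,\chi_t\Bigl(u^\star-\frac{\Delta_{I_t}}2\Bigr)\le\sum_{l=1}^m(g_l-g_{l-1})\,\chi_t\Bigl(u^\star-\frac{g_l}2\Bigr).
\]
By Assumption~\ref{assum:growth} and Lemma~\ref{lem:wealth} applied to arm \(A\),
\[
\E\sum_{t\le n}\chi_t\Bigl(u^\star-\frac{g_l}2\Bigr)\le\frac{4(1+C_n)}{hg_l}.
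\]
Finally, \(\sum_{l=1}^m(g_l-g_{l-1})/g_l\le1+\log(g_m/g_1)\). Combining these bounds proves the corollary.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}
Both bounds use the following operation. Let \(F\) have a density, and let \(x\in\mathbb R\) and \(z\in(0,1)\). To \emph{reweight \(F\) at \(x\) to \(z\)} is to give mass \(z\) to \([x,\infty)\) and mass \(1-z\) to \((-\infty,x)\), keeping the conditional laws. On a side of \(F\)-mass zero we use any density. The resulting law \(F'\) has a density, and
\[
\mathrm{KL}(F,F')=\kl(\bar F(x),z),
\qquad
\sup_y|\bar F'(y)-\bar F(y)|=|z-\bar F(x)| .
\]
Its value exceeds \(x\) if \(z>p\), and is at most \(x\) if \(z<p\).

\emph{The logarithmic term.} Fix \(z\in(p,1)\), and obtain \(\nu'\) from \(\nu\) by reweighting \(F_j\) at \(u^\star\) to \(z\). Arm \(j\) is the unique optimal arm of \(\nu'\). The instance \(\nu'\) is separated, because \(\bar F_i(x)<p\) for \(x>u^\star\). We use the following consequence of the chain rule and data processing \cite[Eq.~(10)]{gms}. For any policy and any two i.i.d.\ instances that differ only in arm \(j\),
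\[
\E_\nu[T_j(n)]\,\mathrm{KL}(F_j,F_j')\ge\Bigl(1-\frac{\E_\nu[T_j(n)]}n\Bigr)\log\frac n{n-\E_{\nu'}[T_j(n)]}-\log2 .
\]
By consistency on \(\nu'\), the logarithm on the right is at least \((1-o(1))\log n\). Along any subsequence on which \(\E_\nu[T_j(n)]/\log n\) is bounded, the factor in front of it tends to one. Hence \(\liminf_n\E_\nu[T_j(n)]/\log n\ge1/\kl(p_j,z)\). Let \(z\downarrow p\).

\emph{The deviation term.} Fix \(r_j<r'<r<1/2\), which is possible by \eqref{eq:radius}. By continuity, there is a level \(x\) with \(\max_i\bar F_i(x)=p+r'\). Since \(r'>r_j\), the definition of \(r_j\) forces \(\bar F_j(x)\ge p-r_j\).

If \(\bar F_j(x)\le p\), reweight \(F_j\) at \(x\) to a number slightly above \(p\). For each \(i\ne j\) with \(\bar F_i(x)\ge p\), reweight \(F_i\) at \(x\) to a number slightly below \(p\). Every change can be made smaller than \(r\). The resulting instance \(\nu'\) satisfies \(\bar F_j'(x)>p>\bar F_i'(x)\) for all \(i\ne j\). It is therefore separated, and \(j\) is its unique optimal arm.

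Let the environment use \(\nu'\) in the first \(m_n:=\min\{n,\lfloor\bar C_n/r\rfloor\}\) rounds and \(\nu\) afterwards. Then \(C_n\le\bar C_n\). Since \(m_n\to\infty\), consistency gives
\[
N_j(n,\bar C_n)\ge\E_{\nu'}[T_j(m_n)]=(1-o(1))\,m_n .
\]
The second lower limit in the theorem is thus at least \(r_j/r\). Let \(r\downarrow r_j\).
\end{proof}

\end{document}
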